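\documentclass[onecolumn]{revtex4}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Testing parity with noisy quantum oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A hidden $n$-bit parity function can be found from $O(\log n)$ quantum examples even when every qubit is depolarized at a constant rate. The learner, however, takes it on trust that the function is a parity. We ask what it costs to check. Without noise, $O(1/\epsilon)$ examples decide whether a function is a parity up to negation or is $\epsilon$-far from all such functions. We show that at a known depolarizing rate $\eta$, bounded away from $1/2$, the number of examples required is
$\Theta\big(\eta n/(\epsilon^2\log^2(\eta n/\epsilon))\big)$,
provided that $\eta n$ exceeds a constant and $2^{-\sqrt{\eta n}}\le\epsilon\le 1/8$. For constant $\eta$ and $\epsilon$ this is $\Theta(n/\log^2 n)$. The optimal test measures single qubits, while the lower bound allows any collective measurement. For fixed $\eta$, the same bounds hold for adaptive quantum membership queries with noise on both input and output. At any fixed nonzero rate the corresponding classical test needs exponentially many queries. So does a quantum test for polynomials of degree at most $d$, for fixed $d\ge2$ and $\epsilon\le 2^{-d-1}$.
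\end{abstract}

\maketitle

\section{Introduction}

Checking a hypothesis is usually the cheap part of learning. Once a learner has a candidate from some class of functions, a few fresh examples show whether the candidate fits. For this reason, testing membership in a class is essentially no harder than finding a hypothesis in it \cite{ggr}, and it can be far easier. The standard illustration is the class of parity functions, which can be tested with a number of queries independent of the number of bits \cite{blr}. Here we show that noise reverses this order for quantum learners, and we determine by how much.

Our setting is that of Cross, Smith, and Smolin \cite{css}. An oracle emits quantum examples \cite{bj} of a function on $n$ bits, and each qubit is depolarized at rate $\eta$. They showed that a hidden parity can still be found from $O(\log n)$ examples, and a small instance has since been run on superconducting qubits \cite{riste}. Their algorithm returns a parity whatever the hidden function is. The usual check is unavailable, because noise on the input bits makes the label of a long parity almost independent of the observed input. How, then, can the learner tell whether the oracle held a parity at all?

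Earlier quantum tests of linearity \cite{ha,cm} and of other properties of Boolean functions \cite{cns} use ideal oracles, as do the recent lower bounds for low-degree testing from quantum states \cite{aagw}. Ma, Su, and Deng \cite{msd} find and verify a best parity using noisy Fourier samples, but they need a noise rate of $O(\epsilon^2)$ for accuracy $\epsilon$, as well as noiseless classical examples. Local noise is known to make some tasks exponentially costly, including learning stabilizer states \cite{abdy} and testing purity \cite{cgk}, while certain advantages of quantum memory survive it \cite{lyd}. We know of no previous bounds for testing parity when every available example is locally depolarized.

We find that for constant $\eta$ and constant distance $\epsilon\le1/8$, testing whether a function is a parity up to negation takes $\Theta(n/\log^2n)$ noisy quantum examples. This is exponentially more than it takes to find the parity. It is still fewer than the $\Omega(n)$ examples that a classical tester needs with no noise at all \cite{ahw}. Theorem~\ref{thm:main} also gives the tight dependence on $\epsilon$ and on small $\eta$, when $\eta n$ is large and $\epsilon\ge 2^{-\sqrt{\eta n}}$. For fixed $\eta$, adaptive membership queries with noisy input and output do no better than examples.

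The factor $\log^2 n$ appears because the hidden function is Boolean. A Boolean deviation from a parity must either disturb some qubit noticeably or disturb $\Omega(\log n)$ qubits per example on average. This is the theorem of Kahn, Kalai, and Linial \cite{kkl}, of which we prove a truncated form. A shift of $\log n$ must then be detected against fluctuations of size $\sqrt n$. For the lower bound we use random functions modeled on tribes \cite{bl} and on Talagrand's random formulas \cite{tal}. We grow them by a Poisson process and show that, to any quantum algorithm, they look like a slight excess of dephasing.

Section~\ref{sec:def} fixes the model and Section~\ref{sec:ideal} recalls the noiseless case. Section~\ref{sec:noise} gives the test, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conc} closes with some remarks.

\section{Definitions}\label{sec:def}

We identify bit strings with subsets of $[n]=\{1,\dots,n\}$, and logarithms are to base two unless marked otherwise. A function $f:\{0,1\}^n\to\{0,1\}$ is a \emph{parity} if $f(x)=\langle a,x\rangle \bmod 2$ for some $a$. It is \emph{affine}, with \emph{slope} $a$, if it is that parity or its negation. It is \emph{$\epsilon$-far} from a class if it differs from each member on at least a fraction $\epsilon$ of the inputs. An \emph{$\epsilon$-test} for a class accepts every member, and rejects every $\epsilon$-far function, with probability at least $2/3$.

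The quantum membership oracle and the uniform quantum example are
\begin{equation}
Q_f|x,b\rangle=|x,b\oplus f(x)\rangle,\qquad
|\psi_f\rangle=Q_f|+^n,0\rangle .
\end{equation}
The first $n$ qubits form the \emph{query register} and the last is the \emph{result qubit}. Depolarizing noise of known rate $0<\eta<1/2$ is the channel
\begin{equation}
D_\eta(\rho)=\lambda\rho+(1-\lambda)I/2,\qquad \lambda=1-2\eta .
\end{equation}
A \emph{noisy example} is $|\psi_f\rangle$ with $D_\eta$ applied to all $n+1$ qubits. A \emph{noisy membership query} applies $D_\eta$ to all $n+1$ qubits both before and after $Q_f$. As in \cite{css}, the corresponding \emph{classical} oracles have all their inputs and outputs dephased in the computational basis. The tester's own operations and memory are noiseless and unrestricted.

For a real function $u$ on the cube, write $u=\sum_S\hat u(S)\chi_S$ with $\chi_S(x)=(-1)^{\langle S,x\rangle}$. If $F=(-1)^f$, the numbers $\hat F(S)^2$ sum to one and form the \emph{spectral distribution} of $f$. The \emph{influence} of bit $j$ is the probability that flipping it in a uniform input changes $f$. It equals $\Pr[j\in S]$ under the spectral distribution.

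We will use Bonami's hypercontractive inequality in the form $\sum_S3^{-|S|}\hat u(S)^2\le(\E|u|^{4/3})^{3/2}$; see \cite{od}, Chapter 9. With H\"older's inequality it gives
\begin{equation}\label{eq:hyper}
\sum_{|S|\le k}\hat u(S)^2\le 3^k\,\Pr[u\neq0]^{1/2}\;\E u^2 .
\end{equation}

\section{Testing from ideal queries}\label{sec:ideal}

Hadamard gates on all qubits turn an ideal example into
\begin{equation}\label{eq:fourier}
\frac1{\sqrt2}\Big(|0^n,0\rangle+\sum_S\hat F(S)|S,1\rangle\Big).
\end{equation}
A measurement therefore gives an \emph{ideal outcome} $(S,\beta)$ in which $\beta$ is a fair bit. If $\beta=0$ then $S=\emptyset$, and if $\beta=1$ then $S$ has the spectral distribution \cite{bv,bj}.

An affine function gives the same $S$ whenever $\beta=1$. If $f$ is $\epsilon$-far from affine, no $S$ has spectral probability above $(1-2\epsilon)^2$. Checking that the outcomes with $\beta=1$ agree is thus an $\epsilon$-test with $O(1/\epsilon)$ examples. One more example, measured in the computational basis, tells a parity from its negation.

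Classical membership queries also give a test of cost $O(1/\epsilon)$ \cite{blr}. Classical examples do not \cite{ahw}. With high probability $n/2$ random inputs are linearly independent, and their labels then cannot distinguish a random parity from a random function.

\section{Testing in the presence of noise}\label{sec:noise}

We take the two noise models of \cite{css} in turn.

\subsection{Classification noise}

Flipping the result qubit replaces $|\psi_f\rangle$ by $|\psi_{f\oplus1}\rangle$. This changes the sign of the second term of (\ref{eq:fourier}) and leaves the distribution of outcomes alone. The test for affine functions works unchanged at any rate of such flips.

\subsection{Depolarizing noise}

The natural size parameter is now $V=\eta n$, the expected number of bit flips in a measurement of the query register. Put
\begin{equation}
\ell=\log(V/\epsilon),\qquad M=\frac{V}{\epsilon^2\ell^2}.
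\end{equation}

\begin{theorem}\label{thm:main}
Let $2^{-\sqrt V}\le\epsilon\le1/8$.

(a) For each $\eta_0<1/2$ there is a $V_0$ such that, if $0<\eta\le\eta_0$ and $V\ge V_0$, then $\Theta(M)$ noisy examples are necessary and sufficient for an $\epsilon$-test of the affine functions. The implied constants depend only on $\eta_0$.

(b) For each fixed $\eta\in(0,1/2)$ and all sufficiently large $n$, the same holds for noisy membership queries, with constants depending on $\eta$.
\end{theorem}

We prove the upper bounds in this section and the lower bounds in Section~\ref{sec:lower}. Throughout, $V$ is large, $o(1)$ refers to $V\to\infty$, and constants have the dependence allowed in the theorem. The function $\alpha\mapsto\alpha\log(V/\alpha)$ is increasing on $(0,1/2]$, so
\begin{equation}\label{eq:range}
\epsilon\ell\le\log V,\qquad \ell\le2\sqrt V,\qquad V^{3/4}\le M\le 4^\ell .
\end{equation}

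The test applies Hadamard gates to each noisy example and measures it. The outcome $(y,b)$ is an ideal outcome $(S,\beta)$ with every bit flipped independently with probability $\eta$. Let
\[
m_0=\lceil V^{3/4}\rceil,\qquad \tau=V^{-1/4},\qquad \delta=c_1\lambda^2\epsilon\ell/16,
\]
where $c_1$ is the absolute constant of Lemma~\ref{lem:kkl} below. Each step uses fresh outcomes.

\begin{enumerate}
\item \emph{Learn a slope.} Take $m_0$ outcomes. Set $a_j=1$ if the fraction with $y_j=1$ exceeds $1/2-\lambda/4$, and $a_j=0$ otherwise. This is a variant of the vote in \cite{css}.

\item \emph{Check each bit.} Let $\eta_j=\eta$ for $j\notin a$ and $\eta_j=2\eta(1-\eta)$ for $j\in a$. Take $m_0$ outcomes. Reject if, for some $j$, the fraction with $y_j\ne a_jb$ exceeds $\eta_j+\lambda^2\tau/4$.

\item \emph{Check all bits together.} Let $L=|a|+1$. Take $m=\lceil20V/\delta^2\rceil$ outcomes, and for each compute
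\begin{equation}
\Lambda=\sum_{j\notin a}y_j+\frac{r(L-r)}{L},\qquad r=b+\sum_{j\in a}y_j .
\end{equation}
Reject if the average of $\Lambda$ exceeds $\mu+\delta$, where $\mu=\eta(n-|a|)+\eta(1-\eta)|a|$. Otherwise accept.
\end{enumerate}

By (\ref{eq:range}) the test uses $O(M)$ examples, with $O(n)$ arithmetic operations for each. The last step looks for total influence, a quantity also used in noiseless testing and certification \cite{cns,cls}.

We first compute the mean of $\Lambda$. The product $r(L-r)$ counts the disagreeing pairs among the $L$ bits $b$ and $y_j$, $j\in a$. A pair disagrees with probability $2\eta(1-\eta)$ if its ideal values agree, and with probability $2\eta(1-\eta)+\lambda^2$ otherwise. Hence
\begin{equation}
\E[\Lambda\mid S,\beta]=\mu+\Gamma,\qquad
\Gamma=\lambda|S\setminus a|+\lambda^2\frac{r_0(L-r_0)}{L},\qquad r_0=\beta+|S\cap a| .
\end{equation}
Changing one bit changes $\Lambda$ by at most one. By the Efron--Stein inequality its conditional variance is at most $(n+1)\eta\le2V$. Using a bar for the average over the $m$ outcomes, Chebyshev's inequality gives
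\begin{equation}\label{eq:cheb}
\Pr\big[|\bar\Lambda-\mu-\bar\Gamma|\ge\delta\big]\le 1/10 .
\end{equation}

\emph{Affine functions are accepted.} Suppose that $f$ is affine. Except with probability $2\exp(-\Omega(m_0))$, the fraction of outcomes in step 1 with $\beta=1$ is within $\lambda/8$ of $1/2$. Condition on such values of $\beta$. For each $j$, the expected fraction with $y_j=1$ is on the correct side of the threshold by at least $\lambda/8$. Moreover, the decision is certainly correct if bit $j$ is never flipped. Given that it is flipped in one specified outcome, Hoeffding's inequality bounds the chance of error by $\exp(-\Omega(m_0))$. A union bound over the bit and the outcome shows that the slope is wrong with probability at most
\[
nm_0\eta\exp(-\Omega(m_0))=Vm_0\exp(-\Omega(m_0))=o(1).
\]
(This also shows that $O(\log V)$ examples suffice to find the slope.)

Given the correct slope, the event $y_j\ne a_jb$ has probability $\eta_j\le2\eta$. The same union bound shows that step 2 rejects with probability at most $2Vm_0\exp(-\Omega(m_0\tau^2))=o(1)$. In step 3 we have $\Gamma=0$ for every outcome. By (\ref{eq:cheb}), the test accepts with probability at least $9/10-o(1)$.

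\emph{Far functions are rejected.} Suppose that $f$ is $\epsilon$-far from affine, and fix whatever $a$ step 1 returns. The function $g(x)=f(x)\oplus\langle a,x\rangle$ takes each value on at least a fraction $\epsilon$ of the inputs. Given $\beta=1$, the set $R=S\oplus a$ has the spectral distribution of $g$.

If some bit $j$ has influence greater than $\tau$ on $g$, then
\[
\Pr[y_j\ne a_jb]\ge\eta_j+(1-2\eta_j)\tau/2\ge\eta_j+\lambda^2\tau/2,
\]
and step 2 rejects with probability $1-o(1)$. Otherwise we use the following lemma.

\begin{lemma}\label{lem:kkl}
There is an absolute constant $c_1>0$ such that the following holds for large $V$ and $2^{-\sqrt V}\le\epsilon\le1/8$. Let $g$ take each value on at least a fraction $\epsilon$ of the inputs and have all influences at most $V^{-1/4}$. If $R$ has the spectral distribution of $g$, then for every $a$,
\begin{equation}\label{eq:kkl}
\E\min\{|R|,\,|R\oplus a|,\,\sqrt V\}\ge c_1\epsilon\ell .
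\end{equation}
\end{lemma}

Since $r_0(L-r_0)/L\ge\frac12\min\{r_0,L-r_0\}$, for $\beta=1$ we have $\Gamma\ge\frac{\lambda^2}{2}\min\{|S|+1,|S\oplus a|\}$. Therefore
\[
\Gamma\ge\Gamma':=\frac{\lambda^2\beta}{2}\min\{|R|,|R\oplus a|,\sqrt V\},
\]
and the lemma gives $\E\Gamma'\ge4\delta$. The variance of $\Gamma'$ is at most $\sqrt V\,\E\Gamma'$. Thus
\[
\Pr[\bar\Gamma<2\delta]\le\frac{4\sqrt V}{m\,\E\Gamma'}\le\frac{\delta}{20\sqrt V}=o(1).
\]
By (\ref{eq:cheb}), step 3 rejects with probability at least $9/10-o(1)$.

To run the test with noisy membership queries, submit $|+^n,0\rangle$. Input noise on the query register amounts to $Z$ errors, which commute with $Q_f$. Input noise on the result qubit amounts to classification noise. After the tester flips $b$ once more with probability $\eta$, the outcomes are those of noisy examples at rate $2\eta(1-\eta)<1/2$. This gives the upper bound in (b).

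\subsection{A truncated influence bound}

It remains to prove Lemma~\ref{lem:kkl}. The theorem of \cite{kkl} bounds $\E|R|$ from below. That is not enough here, since a mean can come from outcomes too rare to be observed. We will apply the argument of \cite{kkl} to a smoothed version of $g$.

Let $G=(-1)^g$, and let $\alpha\in[\epsilon,1/2]$ be the probability of its less likely value. Then
\begin{equation}\label{eq:var}
\Pr[R\ne\emptyset]=4\alpha(1-\alpha)\ge2\alpha .
\end{equation}
By monotonicity it suffices to show that the left side of (\ref{eq:kkl}) is $\Omega(\alpha\log(V/\alpha))$.

Suppose first that $\alpha\le V^{-1/32}$, and put $k=\frac14\log_3(1/\alpha)\le\sqrt V$. Let $h$ be the indicator of the less likely value, so that $\hat G(R)^2=4\hat h(R)^2$ for $R\neq\emptyset$. Applying (\ref{eq:hyper}) to $h$ and to $h\chi_a$ gives
\[
\Pr\big[R\ne\emptyset,\ \min\{|R|,|R\oplus a|\}\le k\big]\le8\cdot3^k\alpha^{3/2}=8\alpha^{5/4}\le\alpha .
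\]
By (\ref{eq:var}), the left side of (\ref{eq:kkl}) is at least $\alpha k$. This suffices because $\log(V/\alpha)\le33\log(1/\alpha)$.

Now suppose that $\alpha>V^{-1/32}$, and put
\[
K=V^{1/8},\qquad k=\tfrac1{64}\log_3V,\qquad I_K=\E\min\{|R|,K\}.
\]
We claim that $I_K\ge\alpha k$. We may assume $I_K\le\log V$, as otherwise the claim is immediate. Write $\partial_ju=\sum_{S\ni j}\hat u(S)\chi_S$, which is half the difference between $u(x)$ and its value with bit $j$ flipped. The smoothed function $h=\sum_S(1-1/K)^{|S|}\hat G(S)\chi_S$ satisfies
\[
\E(G-h)^2\le I_K/K,\qquad
\sum_j\E(\partial_jh)^2=\E\big[|R|(1-1/K)^{2|R|}\big]\le I_K .
\]
Let $\tilde G$ be $2h$ clipped to $[-1,1]$. This operation is 2-Lipschitz and fixes $\pm1$, and $\tilde G=G$ wherever $|G-h|\le1/2$. Hence
\[
\E(G-\tilde G)^2\le\frac{4I_K}K,\qquad
\Pr[\tilde G\ne G]\le\frac{4I_K}K,\qquad
\sum_j\E(\partial_j\tilde G)^2\le4I_K .
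\]
It follows that $\Pr[\partial_j\tilde G\ne0]\le\tau+8I_K/K\le9V^{-1/8}\log V$. Applying (\ref{eq:hyper}) to each $\partial_j\tilde G$ and summing over $j$, we get
\[
\sum_{1\le|S|\le k}\widehat{\tilde G}(S)^2\le12V^{-3/64}(\log V)^{3/2}.
\]
Returning to $G$,
\[
\Pr[1\le|R|\le k]\le24V^{-3/64}(\log V)^{3/2}+8V^{-1/8}\log V\le V^{-1/32}<\alpha .
\]
By (\ref{eq:var}) we have $\Pr[|R|>k]\ge\alpha$, and the claim follows since $k\le K$.

Finally, $\E|R\cap a|\le\tau|a|$. So except with probability $2\tau$ we have $|R\cap a|\le|a|/2$, and then $|R\oplus a|\ge|R|$. The left side of (\ref{eq:kkl}) is therefore at least $I_K-2\tau K\ge\alpha k/2$. Since $\log(V/\alpha)\le2\log V$ in this case, the lemma is proved.

\section{Limits on testing in the presence of noise}\label{sec:lower}

We first reduce both oracles to a simpler one, which immediately gives several exponential bounds. We then prove the lower bounds in Theorem~\ref{thm:main}.

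\subsection{A simpler oracle}

Let $X^e$ and $Z^z$ denote Pauli operators on the query qubits in the sets $e$ and $z$. At each call, the \emph{shifted oracle} secretly draws $e,z\in\{0,1\}^n$ with independent bits, of means $p$ and $q$ respectively, and applies
\begin{equation}
Z^zX^eQ_fX^e=Z^zQ_{f(\,\cdot\,\oplus e)} .
\end{equation}
We take $q=(1-\sqrt\lambda)/2\ge\eta/2$ and $p=(1-\gamma)/2$, where
\begin{equation}\label{eq:gamma}
\gamma=\sqrt\lambda\le\exp(-\eta)\quad\text{for examples},\qquad
\gamma=\frac{2\sqrt\lambda}{1+\lambda}<1\quad\text{for membership queries}.
\end{equation}

One call to the shifted oracle simulates the corresponding noisy oracle. To see this, note that $D_\eta$ consists of independent $X$, $Y$, and $Z$ errors, each of probability $q$. On input $|+^n,0\rangle$ the shifted oracle returns $Z^zX^e|\psi_f\rangle$, and the tester can add the missing errors to obtain a noisy example.

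For a membership query, the tester treats each query qubit as follows. It applies $X$ only before the call with probability $(1-\lambda)/4$, only after the call with the same probability, and otherwise not at all. Combined with $e$, the total flips $c$ and $c'$ before and after $Q_f$ satisfy
\[
\E(-1)^c=\E(-1)^{c'}=\gamma(1+\lambda)/2=\sqrt\lambda,\qquad \E(-1)^{c+c'}=\lambda .
\]
They are thus independent flips of probability $q$, and the tester again supplies the remaining errors.

The parity of $e$ on any $n_0$ coordinates is within $\gamma^{n_0}/2$ of a fair bit in total variation distance. If $f$ is the sum of the parity of those coordinates and a function of the others, this bit flips the result qubit. A fair flip of the result qubit is the same as measuring it in the $|\pm\rangle$ basis and discarding the outcome.

\subsection{Exponential bounds}

\begin{theorem}\label{thm:exp}
Fix $\eta\in(0,1/2)$. With either noisy examples or noisy membership queries, each of the following needs $2^{\Omega(n)}$ queries:

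(a) a quantum $\epsilon$-test for the parities, not including their negations, with $\epsilon\le1/2$;

(b) an $\epsilon$-test for the affine functions from the corresponding classical oracle, with $\epsilon\le1/4$;

(c) a quantum $\epsilon$-test for polynomials over $\mathbb F_2$ of degree at most $d$, with fixed $d\ge2$ and $\epsilon\le2^{-d-1}$.
\end{theorem}

Part (a) explains why Theorem~\ref{thm:main} allows negation. It reflects the fragility of GHZ states, which was used for learning lower bounds in \cite{abdy}. Part (b) is the familiar effect of attribute noise \cite{bjt}. Part (c) uses Maiorana--McFarland functions, which were used in \cite{cns} to defeat Fourier sampling. With ideal membership queries, a number of queries independent of $n$ suffices for (c) \cite{akklr}.

For (a), compare the parity of all $n$ bits with its negation, which is $1/2$-far from every parity. The two shifted oracles coincide once the parity of $e$ is replaced by a fair bit. So $m$ queries distinguish them with advantage at most $m\gamma^n$.

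For (b), compare $x_3\oplus\dots\oplus x_n$ with its sum with $x_1x_2$, which is $1/4$-far from affine. On computational basis inputs, a fair flip of the result erases all dependence on $f$. The advantage is at most $m\gamma^{n-2}$.

For (c), let $u_0,\dots,u_{2d+2}$ be the parities of disjoint blocks of $n_0=\lfloor n/(2d+3)\rfloor$ bits. Write $u=(u_1,\dots,u_{2d+2})$ and take
\[
f=u_0\oplus h(u),\qquad h(u)=\phi(u_1,\dots,u_{d+1})\oplus\bigoplus_{i=1}^{d+1}u_iu_{d+1+i}.
\]
Replace the $2d+3$ block parities of $e$ by fair bits. The oracle then measures the result qubit in the $|\pm\rangle$ basis. On outcome $|-\rangle$, it multiplies each matrix element $|x\rangle\langle\tilde x|$ by a factor independent of $h$ and by
\[
\E_c(-1)^{h(u\oplus c)+h(\tilde u\oplus c)},
\]
where $c$ is uniform. This average vanishes unless $u=\tilde u$. Indeed, if the first halves of $u$ and $\tilde u$ differ, average over the second half of $c$. If only the second halves differ, then $\phi$ cancels, and we average over the first half of $c$.

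The modified oracle thus does not depend on $\phi$, and two choices of $\phi$ can be distinguished with advantage at most $m(2d+3)\gamma^{n_0}$. For $\phi=0$ the function is quadratic. For $\phi=u_1\cdots u_{d+1}$ it has degree $d+1$. It is then $2^{-d-1}$-far from degree at most $d$, because a nonzero polynomial of degree $d+1$ is nonzero on at least that fraction of the cube. This proves Theorem~\ref{thm:exp}.

\subsection{Functions that imitate noise}

We return to Theorem~\ref{thm:main}. Suppose that an $\epsilon$-test makes $m\le M$ queries. We must show that $m=\Omega(M)$.

Let $N=\lfloor n/2\rfloor$ and consider functions
\begin{equation}\label{eq:hard}
f(x)=g(x_1,\dots,x_N)\oplus x_{N+1}\oplus\dots\oplus x_n .
\end{equation}
Replace the parity of the last $n-N$ bits of $e$ by a fair bit in each call. By (\ref{eq:range}) and (\ref{eq:gamma}), acceptance probabilities change by at most $m\gamma^{n/2}=o(1)$. The oracle now measures the result qubit, and it involves $g$ only on outcome $|-\rangle$. It can therefore be simulated with one call to the $N$-qubit channel
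\begin{equation}
\mathcal P_g:\ \text{apply } Z^zX^eU_gX^e\ \text{with hidden random }e,z,\qquad U_g|x\rangle=(-1)^{g(x)}|x\rangle .
\end{equation}
On outcome $|+\rangle$ the call is made on a dummy register in the state $|+^N\rangle$.

For examples, the input to $\mathcal P_g$ is always $|+^N\rangle$. The first $X^e$ then does nothing and the tester can apply the second itself. In that case we may set $p=0$ and give the tester $m$ copies of $U_g\sigma U_g$, where
\begin{equation}
\sigma=\sum_z\nu(z)\,Z^z|+^N\rangle\langle+^N|Z^z
\end{equation}
and $\nu$ is the distribution of $z\in\{0,1\}^N$. In either case, let $A(g)$ be the acceptance probability of the resulting algorithm. We have $A(0)\ge2/3-o(1)$.

\emph{The random function.} Let $w=\lceil C_0\ell\rceil$, where the constant $C_0\ge14$ is chosen below. By (\ref{eq:range}), $w\le N$ and
\begin{equation}\label{eq:kappa}
\kappa:=\frac{w^2}{qN}=O(\ell^2/V)=O(1).
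\end{equation}
A random \emph{term} $T=(W,s)$ consists of a uniform $w$-element subset $W$ of $[N]$ and a uniform string $s\in\{0,1\}^W$. As a function, $T(x)=1$ exactly when $x$ equals $s$ on $W$. Let $P_T$ be the projector onto these $x$.

Let independent terms arrive in a Poisson process of rate $2^w$, and let $g_t$ be the sum modulo two of those that have arrived by time $t$. We stop at the time $t_*$ for which $\exp(-2t_*)=1-4\epsilon$. Since $\epsilon\le1/8$, we have $t_*\le3\epsilon$.

Put $G=(-1)^{g_{t_*}}$. Terms satisfied by a given $x$ arrive at rate one, so $\E G(x)=1-4\epsilon$. If $x$ and $\tilde x$ agree on a random $W$ with probability $r$, then terms satisfied by exactly one of them arrive at rate $2(1-r)$. By convexity,
\[
\E\,G(x)G(\tilde x)=\exp(-4t_*(1-r))\le(1-4\epsilon)^2+r .
\]
The average of $r$ over $x$ and $\tilde x$ is $2^{-w}$, so $\hat G(\emptyset)$ has variance at most $2^{-w}$. Except with probability $2^{-w}/(4\epsilon^2)=o(1)$, the fraction of ones in $g_{t_*}$ therefore lies in $[\epsilon,3\epsilon]$.

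Distinct affine functions differ on at least half of the inputs, and $1/2-3\epsilon\ge\epsilon$. So in this event (\ref{eq:hard}) is $\epsilon$-far from affine, and $\E A(g_{t_*})\le1/3+o(1)$.

\emph{One term at a time.} The process $g_t$ is a finite Markov chain with
\[
\frac{d}{dt}\E A(g_t)=2^w\,\E\big[A(g_t\oplus T)-A(g_t)\big].
\]
Integrating gives
\begin{equation}\label{eq:gen}
\tfrac13-o(1)\le3\epsilon\,\max_g\Big|2^w\,\E_T\big[A(g\oplus T)-A(g)\big]\Big| .
\end{equation}
Fix $g$. Since $U_{g\oplus T}=U_g(I-2P_T)$, the difference $\mathcal P_{g\oplus T}-\mathcal P_g$ is obtained from $\mathcal P_g$ by inserting, just before $U_g$, the linear map
\begin{equation}\label{eq:insert}
\Delta_T(\rho)=-2P_T\rho-2\rho P_T+4P_T\rho P_T .
\end{equation}
The acceptance probability is linear in each call. Hence
\begin{equation}
A(g\oplus T)-A(g)=\sum_{\emptyset\ne J\subseteq[m]}A_J,
\end{equation}
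where $A_J$ is the expression for $A(g)$ with $\Delta_T$ inserted at the calls in $J$.

\emph{Single insertions are extra noise.} As $\sum_sP_{(W,s)}=I$, we have
\[
2^w\,\E_T\Delta_T(\rho)=4\Big(\E_W\sum_sP_{(W,s)}\rho P_{(W,s)}-\rho\Big).
\]
The first map in parentheses completely dephases a random set $W$. It commutes with conjugation by $U_g$ and by Pauli operators. Its only effect is to change the distribution of $z$ from $\nu$ to the distribution $\nu'$ in which the bits in a random $W$ are made fair.

Let $A(g|z_1,\dots,z_m)\in[0,1]$ be the acceptance probability with the $Z$ errors of all calls fixed. Then
\[
2^w\,\E_T\sum_{i=1}^mA_{\{i\}}
=4\,\E_{z_1,\dots,z_m\sim\nu}\Big[A(g|z_1,\dots,z_m)\sum_{i=1}^m\Big(\frac{\nu'(z_i)}{\nu(z_i)}-1\Big)\Big].
\]
The summands in the last sum are independent and have mean zero. To bound their variance, let $W'$ be an independent copy of $W$. Since $\Pr[v\subseteq W']\le(w/N)^{|v|}$, for every $W$ we have
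\begin{equation}\label{eq:overlap}
\sum_{v\subseteq W}q^{-|v|}\Pr[v\subseteq W']\le\Big(1+\frac w{qN}\Big)^w\le\exp\kappa .
\end{equation}
Consequently
\[
\sum_z\frac{\nu'(z)^2}{\nu(z)}=\E\,[4q(1-q)]^{-|W\cap W'|}\le\E\,(1+1/q)^{|W\cap W'|}\le\exp\kappa .
\]
By the Cauchy--Schwarz inequality and (\ref{eq:kappa}),
\begin{equation}\label{eq:first}
\Big|2^w\,\E_T\sum_iA_{\{i\}}\Big|\le4\sqrt{m(\exp\kappa-1)}=O\big(\ell\sqrt{m/V}\big).
\end{equation}

Unlike noise, a term is the same in every call. The contributions with $|J|\ge2$ describe the tester's attempts to exploit this, for instance by a swap test. In the next two subsections we show that
\begin{equation}\label{eq:higher}
2^w\sum_{|J|\ge2}|\E_TA_J|=o(1).
\end{equation}
Substituting (\ref{eq:first}) and (\ref{eq:higher}) into (\ref{eq:gen}) gives $\epsilon\ell\sqrt{m/V}=\Omega(1)$. This is the required bound $m=\Omega(M)$.

\subsection{Multiple insertions: examples}

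Take $C_0=14$. Since $U_g$ does not depend on $T$,
\[
|\E_TA_J|\le\big\|\E_T\,\Delta_T(\sigma)^{\otimes|J|}\big\|_1 .
\]
The diagonal of $\sigma$ is uniform. Therefore $\|P_T\sigma P_T\|_1=2^{-w}$ and
\[
\|P_T\sigma\|_1\le\|P_T\sigma^{1/2}\|_2\,\|\sigma^{1/2}\|_2=2^{-w/2},
\]
where $\|\cdot\|_2$ is the Hilbert--Schmidt norm. In particular, $\|\Delta_T(\sigma)\|_1\le8\cdot2^{-w/2}$. As $8m2^{-w/2}\le1$, the sets with $|J|\ge3$ contribute $O(m^32^{-w/2})$ to (\ref{eq:higher}).

For $|J|=2$, the products containing a factor $P_T\sigma P_T$ have total trace norm $O(2^{-3w/2})$. For the other products, use
\[
P_T=2^{-w}\sum_{v\subseteq W}(-1)^{\langle s,v\rangle}Z^v .
\]
Averaged over $T$, each of them is $4\cdot2^{-w}$ times one of
\[
B_1=\E_v\,\sigma Z^v\otimes\sigma Z^v,\qquad B_2=\E_v\,Z^v\sigma\otimes\sigma Z^v,
\]
or the adjoint of one of these. Here $v$ is a uniform subset of a random $W$, with distribution $\pi(v)=2^{-w}\Pr[v\subseteq W]$.

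For any operator $B$, the Cauchy--Schwarz inequality gives $\|B\|_1^2\le\tr[B^\dagger(\sigma\otimes\sigma)^{-1}B]$. Expand this trace over independent $v$ and $v'$. For both $B_1$ and $B_2$, the second tensor factor contributes $\tr(\sigma Z^{v\oplus v'})$, which is one if $v=v'$ and zero otherwise. When $v=v'$, the first factor contributes one for $B_1$, and for $B_2$ it contributes
\[
\sum_z\frac{\nu(z)^2}{\nu(z\oplus v)}=\Big(\frac{(1-q)^2}q+\frac{q^2}{1-q}\Big)^{|v|}\le q^{-|v|}.
\]
By (\ref{eq:overlap}), both operators satisfy
\[
\|B_i\|_1^2\le\sum_v\pi(v)^2q^{-|v|}\le4^{-w}\exp\kappa .
\]
Thus $|\E_TA_J|=O(2^{-3w/2})$ for $|J|=2$.

The left side of (\ref{eq:higher}) is therefore $O(m^32^{-w/2})$. This is $O(2^{-\ell})=o(1)$, because $m\le4^\ell$ and $w\ge14\ell$. All these estimates are uniform in $\eta$, so Theorem~\ref{thm:main}(a) is proved.

\subsection{Multiple insertions: membership queries}

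An adaptive tester can try to query the same term twice. Here we use both kinds of error: the shift $e$ spoils its aim, and the dephasing leaves a record of where each query went.

Purify the tester, and purify each call as follows. A fresh environment holds $e$ and a set $O\subseteq[N]$ in superposition, with amplitudes equal to the square roots of their probabilities. Each coordinate belongs to $O$ independently with probability $2q$. The call applies $X^e$, copies the query bits in $O$ to the environment, and applies $U_g$ and then $X^e$. Tracing out the environment gives $\mathcal P_g$. We call $O$ together with the copied bits the \emph{record} of the call.

Fix $W$. For $J_1\subseteq[m]$, let $|\xi^s_{J_1}\rangle$ be the final vector when $P_{(W,s)}$ is inserted just before $U_g$ in the calls in $J_1$. Let $\Pi$ be the tester's accepting projector. By (\ref{eq:insert}),
\begin{equation}\label{eq:expand}
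A_J=\sum_{J_1\cup J_2=J}(-2)^{|J_1|+|J_2|}\langle\xi^s_{J_2}|\Pi|\xi^s_{J_1}\rangle .
\end{equation}
The absolute values of the coefficients sum to $8^{|J|}$. With $\theta=1-2pq$, we claim that
\begin{equation}\label{eq:claim}
\Big|\sum_s\langle\xi^s_{J_2}|\Pi|\xi^s_{J_1}\rangle\Big|\le\theta^{w(|J|-1)/2}.
\end{equation}

Let $\mathsf R_i^s$ project onto the records of call $i$ that agree with $s$ on $O\cap W$. It commutes with everything after call $i$, including $\Pi$, and it fixes $|\xi_{J_1}^s\rangle$ when $i\in J_1$.

For any basis state of the query register, each coordinate in $W$ is independently recorded with a value different from $s$ with probability at least $2qp$. A call preserves the computational basis of the query register, so different basis states do not interfere in this estimate. Hence a call followed by $\mathsf R_i^s$ multiplies the squared norm of any incoming vector by at most $\theta^w$. Likewise, a call with $P_{(W,s)}$ inserted multiplies it by at most $(1-p)^w\le\theta^w$.

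By symmetry, assume that the earliest call in $J$ belongs to $J_1$. The projectors inserted there split a unit vector, which does not depend on $s$, into orthogonal pieces. Applying the preceding bounds to the later calls in $J$, and writing $\mathsf R^s=\prod_{i\in J}\mathsf R_i^s$, we obtain
\begin{equation}\label{eq:damp}
\sum_s\|\mathsf R^s\xi_{J_1}^s\|^2\le\theta^{w(|J|-1)} .
\end{equation}

If $J_2$ is nonempty, the same splitting gives $\sum_s\|\xi^s_{J_2}\|^2\le1$. Each factor of $\mathsf R^s$ fixes either the bra or the ket in (\ref{eq:claim}), so we may insert $\mathsf R^s$ there. The claim then follows from (\ref{eq:damp}) and the Cauchy--Schwarz inequality.

If $J_2$ is empty, the bra is a unit vector independent of $s$, and $\mathsf R^s$ fixes the ket. The kets for different $s$ are orthogonal, because their last inserted projectors are orthogonal and are followed by a common isometry. So (\ref{eq:damp}) bounds the squared norm of their sum, and the claim follows again.

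Combining (\ref{eq:expand}) with (\ref{eq:claim}) and averaging over $W$ gives
\[
2^w\sum_{|J|\ge2}|\E_TA_J|\le\sum_{k\ge2}\frac{(8m)^k}{k!}\,\theta^{w(k-1)/2}\le64m^2\theta^{w/2},
\]
provided that $8m\theta^{w/2}\le1$. For fixed $\eta$, the number $\theta<1$ is a constant. Choose $C_0\ge14$ with $\theta^{C_0/2}\le2^{-5}$. Since $m\le4^\ell$, the proviso holds and the bound is at most $64\cdot2^{-\ell}$. This establishes (\ref{eq:higher}) and completes the proof of Theorem~\ref{thm:main}(b).

\section{Conclusion}\label{sec:conc}

At a fixed nonzero depolarizing rate and a fixed $\epsilon\le1/8$, three tasks that each need only $O(1)$ ideal quantum examples have very different costs. Finding the slope of an affine function takes $O(\log n)$ noisy examples. Checking that the function is affine takes $\Theta(n/\log^2n)$. Finding its constant term takes $2^{\Omega(n)}$. The lower bound for checking uses a single parity on the accepting side, so it applies even to a tester who is told the candidate slope.

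The quantum advantage of \cite{css} does extend to testing. The corresponding noisy classical oracle needs exponentially many queries, with no computational assumption. Against noiseless classical examples, the noisy quantum test still gains a factor of order $\log^2n$.

Our bounds are asymptotic, and the threshold $V_0$ given by the proofs is very large. The test assumes that $\eta$ is known. For membership queries we have not determined the dependence on $\eta$ as it tends to zero, and some input noise is essential: with noise only at the output, repeated classical queries implement the test of \cite{blr}.

\end{document}
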